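# Completeness of Multi-Neuron Convex Relaxations in Smooth Neural Network Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-neuron convex relaxations are incomplete, but on ReLU networks they return exact bounds once the input set is split into finitely many suitable polytopes. Sigmoid, tanh and softplus networks have no linear regions to split into. This raises two questions: (i) whether a finite partition can make a relaxation exact on such networks, and if so, (ii) how many layers the relaxation must treat jointly. We answer both for networks of constant width. On the negative side, the optimal layerwise relaxation is inexact on every finite partition, for an open set of networks. On the positive side, treating two hidden layers jointly suffices for almost every network if the partition is adapted to its optimizers. For partitions that are merely fine, we find the exact threshold. With input dimension $d$, width $w\ge2$ and $L$ hidden layers, the relaxation must span $\min(L,m^*)$ hidden layers, where $m^*=\lfloor w/2\rfloor+2$ if $w<d(d+3)/2$ and $m^*=2$ otherwise. Thus $m^*$ is independent of the depth. It grows linearly with the width and then drops to two.

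## 1 Introduction

Neural network certification bounds the output of a network over a set of inputs. A method is *complete* if its bounds are exact. Convex relaxations provide sound bounds, and branch-and-bound improves them by splitting the problem and relaxing each part (Bunel et al., 2020).

**The Convex Barrier for Smooth Networks.** Mao, Zhang and Vechev (2026) introduced $\mathcal P_r$, the most precise relaxation whose constraints span $r$ consecutive layers. They showed that it is incomplete even if $r$ is a fixed fraction of the depth, both for ReLU and for activations such as sigmoid and tanh. They also showed that a finite partition of the input set makes the layerwise relaxation $\mathcal P_1$ exact. This remedy relies on piecewise linearity and is proved only for ReLU. For smooth activations, the bounds converge as the cells shrink. To our knowledge, it has not been asked whether the bounds of $\mathcal P_r$ ever reach their limit.

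**This Work: When Partitioning Removes the Barrier.** Affine and activation layers are counted separately, so the constraints of $\mathcal P_r$ span up to $m=\lceil r/2\rceil$ hidden layers. We prove that $\mathcal P_r$ is exact on all sufficiently fine partitions, for almost every network, if and only if

$$
m\ \ge\ \min(L,m^*),\qquad
m^*=\begin{cases}\lfloor w/2\rfloor+2,& 2\le w<d(d+3)/2,\\[2pt] 2,& w\ge d(d+3)/2.\end{cases}\tag{1}
$$

For example, deep networks with five inputs require eleven hidden layers to be treated jointly at width 19, and only two at width 20.

**Key Contributions**

- We prove that no finite partition makes a layerwise relaxation exact, for an open set of networks in every architecture with $w,L\ge2$ (§3). The partitioning theorem for ReLU therefore fails for smooth activations.
- We prove that below the threshold (1), cross-layer relaxations fail on arbitrarily fine partitions, again for an open set of networks (§4).
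- We prove that for $r\ge3$, almost every network has an exact partition (§5.1). From the threshold (1) on, every sufficiently fine partition is exact (§5.2).

Related work is discussed further in Appendix A.

## 2 Background

### 2.1 Smooth Networks

Throughout, $X\subset\mathbb R^d$ is a convex polytope with nonempty interior. The activation $\sigma:\mathbb R\to\mathbb R$ is $C^2$, with $\sigma'>0$ everywhere and $\sigma''\ne0$ almost everywhere. Examples are sigmoid, tanh, arctan, softplus and exp. A network with $L$ hidden layers of width $w\ge2$ computes

$$
h_0=x,\qquad z_j=A_jh_{j-1}+b_j,\qquad h_j=\sigma(z_j)\in\mathbb R^w\quad(1\le j\le L),\qquad f=c^\top h_L+b .
$$

"Open" and "almost every" refer to the parameter space of a fixed architecture, with Lebesgue measure. We write $Dh$ and $D^2h$ for first and second derivatives, and $\mathbb S^n$ for the symmetric $n\times n$ matrices. For $\gamma\in\mathbb R^d$, $F(\gamma)$ is the face of $X$ on which $\gamma^\top x$ is maximal. The direction space of a face $F$ is denoted by $E$.

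### 2.2 Layerwise and Cross-Layer Relaxations

We follow Mao et al. (2026). List the variables $x,z_1,h_1,\dots,z_L,h_L,f$ as $v^{(0)},\dots,v^{(N)}$, where $N=2L+1$. Let $1\le r\le N$, and put $m=\lceil r/2\rceil$.

On a convex polytope $B\subseteq X$, the relaxation $\mathcal P_r$ processes the *windows* $i=0,\dots,N-r$ in order. Let $S_0=B$, and let $S_i$ be the projection onto $v^{(i)}$ of the set defined by windows $0,\dots,i-1$. Window $i$ requires $(v^{(i)},\dots,v^{(i+r)})$ to lie in the convex hull of the exact trajectories that start in $S_i$. The smallest and largest feasible outputs are $\ell(f,\mathcal P_r,B)$ and $u(f,\mathcal P_r,B)$.

Equivalently, the variables of window $i$ must be the means obtained by passing some finitely supported distribution on $S_i$ through the network. We call this distribution a *witness* of the window. Different windows may have different witnesses. We use two consequences of the definition.

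- **(F1)** Exact trajectories from $B$ satisfy all windows. Hence $S_i\supseteq\operatorname{conv}v^{(i)}(B)$, and the bounds are sound.
- **(F2)** $S_{i+1}$ lies in the convex hull of the image of $S_i$ under the next layer. Hence, if $B$ lies within distance $\varepsilon$ of $x_0\in X$, then each $S_i$ and each feasible output lies within $C\varepsilon$ of the corresponding value at $x_0$. Here $C$ depends only on the network and $X$.

If $m\ge L$, then $\mathcal P_r$ is exact on every $B$, because one window runs from $B$ or $z_1(B)$ through $h_L$.

### 2.3 Partitions

**Definition 2.1.** A *partition* is a finite family of convex polytopes, called cells, whose union is $X$. It is *exact* for $\mathcal P_r$ and $f$ if

$$
\min_B\ell(f,\mathcal P_r,B)=\min f(X),\qquad \max_Bu(f,\mathcal P_r,B)=\max f(X).
$$

We call $\mathcal P_r$ *complete under refinement* for $f$ if there is $\delta>0$ such that every partition into cells of diameter at most $\delta$ is exact.

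## 3 Layerwise Incompleteness under Partitioning

We first illustrate the obstruction with $\sigma=\exp$ and $X=[-1,1]$. Let $h_1(x)=(e^x,e^{-x})$ and $g(y)=-e^{1+y_1-2y_2}-e^{1+y_2-2y_1}$. Then

$$
f(x)=g(h_1(x))=-2e^{1-\cosh x}\cosh(3\sinh x),
$$

and the maximum of $f$ is $f(0)=-2$. Every partition has a cell containing $0$ and some $x'\neq0$. On this cell, $\mathcal P_1$ admits the chord from $h_1(0)=(1,1)$ to $h_1(x')$. Since $\nabla g(1,1)=(1,1)$, the initial slope of $g$ along the chord is $2\cosh x'-2>0$. The upper bound therefore exceeds $-2$, however small the cell is.

The next lemma records this mechanism. For $r=1$ it follows from Lemma 3.2 of Mao et al. (2026).

**Lemma 3.1.** Let $r\le2$, $L\ge2$ and $f=g\circ h_{L-1}$. Suppose $x^*,x'\in B$ satisfy
$$\nabla g(h_{L-1}(x^*))^\top\big(h_{L-1}(x')-h_{L-1}(x^*)\big)>0.$$
Then $u(f,\mathcal P_r,B)>f(x^*)$.

To reproduce the example in every architecture, we need a last hidden layer whose curvature dominates its slope.

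**Lemma 3.2.** Let $y^*\in\mathbb R^w$, $\lambda\in\mathbb R^w\setminus\{0\}$, and let $U\subseteq\mathbb S^w$ be nonempty and open. There is $K\in U$ such that, for every $\theta>0$, some network $g$ with one hidden layer of width $w$ has $\nabla g(y^*)=\theta\lambda$ and $\nabla^2g(y^*)=K$.

**Theorem 3.3.** Let $r\le2$ and $L\ge2$. There is a nonempty open set of networks for which no partition is exact for $\mathcal P_r$.

The proofs are in Appendix C. The construction places the maximizer inside an edge of $X$, along which $h_{L-1}$ bends toward larger values of $g$. The conclusion holds for every layerwise convex relaxation, since none is more precise than $\mathcal P_1$.

## 4 Cross-Layer Incompleteness under Partitioning

For $m\ge2$, the windows overlap in entire hidden layers. Consider a neuron $a$ in an overlap. View its preactivation $\zeta_a$ as a function of an earlier variable $y$, with value $\zeta_a^*$ and gradient $p_a$ at $y^*$. If $\sigma''(\zeta_a^*)\ne0$, define

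$$
\chi_a=\frac{2\big[\sigma(\zeta_a)-\sigma(\zeta_a^*)-\sigma'(\zeta_a^*)(\zeta_a-\zeta_a^*)\big]}{\sigma''(\zeta_a^*)}
=\big(p_a^\top(y-y^*)\big)^2+o(|y-y^*|^2).\tag{2}
$$

Witnesses that agree on the means of $\zeta_a$ and $\sigma(\zeta_a)$ agree on the mean of $\chi_a$. On a small cell, each shared neuron thus passes on one linear measurement of a second-moment matrix.

An overlap of $m-1$ hidden layers provides $(m-1)w$ measurements, whereas $\dim\mathbb S^w=w(w+1)/2$. With too few measurements, the next window may change the covariance unnoticed. To do so, it needs room inside its feasible set.

**Definition 4.1.** Let $x^*\in\operatorname{relint}F$. The layer $h_j$ is *enclosed* at $x^*$ if $\eta=0$ is the only vector with

$$
\eta^\top Dh_j(x^*)(x-x^*)\le0\quad\forall x\in X,\qquad\eta^\top D^2h_j(x^*)[\xi,\xi]\le0\quad\forall\xi\in E .
$$

Say that $B$ *surrounds* $x^*$ if it is a neighborhood of $x^*$ relative to $X$. If $h_j$ is enclosed and $B$ surrounds $x^*$, then

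$$
h_j(x^*)\in\operatorname{int}\operatorname{conv}h_j(B).\tag{3}
$$

Otherwise, a supporting hyperplane would give $\eta\ne0$ such that $x^*$ maximizes $\eta^\top h_j$ on $B$, and this implies both inequalities. Enclosed layers exist at every width below $d(d+3)/2$.

**Lemma 4.2.** Let $w<d(d+3)/2$. There are a face $F=F(\gamma)$ of positive dimension, a point $x^*\in\operatorname{relint}F$ and a first hidden layer enclosed at $x^*$, such that $A_1$ is injective on $E$ and $A_1^\top\lambda=\gamma$ for some $\lambda\ne0$.

Now let $2\le m<L$ and $k=L-m$, and write $f=g\circ h_k$. Call the $n=(m-1)w$ neurons in hidden layers $k+1,\dots,L-1$ *shared*. Apply (2) to them with $y=h_k$ and $y^*=h_k(x^*)$, and put $J=Dh_k(x^*)$.

**Lemma 4.3.** Let $x^*\in\operatorname{relint}F$ and $\xi\in E$. Assume:

- **(S1)** $h_k$ and $h_{k+1}$ are enclosed at $x^*$.
- **(S2)** For the shared neurons, $\sigma''(\zeta_a^*)\ne0$ and the matrices $p_ap_a^\top$ are linearly independent.
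- **(S3)** Some positive definite $\Sigma$ satisfies $p_a^\top\Sigma p_a=(p_a^\top J\xi)^2$ for all shared $a$, and
$$\Gamma(\Sigma):=\nabla g(y^*)^\top D^2h_k(x^*)[\xi,\xi]+\langle\nabla^2g(y^*),\Sigma\rangle>0.$$

Then $u(f,\mathcal P_r,B)>f(x^*)$ for every cell $B$ surrounding $x^*$.

The early windows use a two-point distribution in direction $\xi$. The last windows replace it by a distribution with covariance approximately proportional to $\Sigma$. All shared means are matched exactly, and the output increases at second order.

**Theorem 4.4.** Let $2\le m<\min(L,m^*)$. There is a nonempty open set $O$ of networks with the following properties.

1. Every $f\in O$ has a unique maximizer, and $u(f,\mathcal P_r,B)>\max f(X)$ for every cell $B$ surrounding it. In particular, $\mathcal P_r$ is not complete under refinement for $f$.
2. Fix countably many hyperplanes, none containing an edge of $X$. For almost every $f\in O$, no partition obtained by finitely many cuts along these hyperplanes is exact.

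Part 2 covers repeated coordinate bisection of a box, under any branching rule. Above the threshold, exceptional networks still exist.

**Proposition 4.5.** Let $d\ge2$ and $m<L$. For every $w\ge2$, there is a network for which $\mathcal P_r$ is not complete under refinement.

All four statements are proved in Appendix D.

## 5 Making Cross-Layer Verifiers Complete

Let $2\le m<L$. We give three conditions at a point $x^*\in X$, each of which prevents the change of covariance used in §4.

- **(R1) Long overlaps.** For $2\le j\le L-m+1$, the matrices $p_ap_a^\top$ span $\mathbb S^w$. Here $a$ ranges over hidden layers $j,\dots,j+m-2$, and $p_a$ is the gradient of $\zeta_a$ with respect to $z_j$.
- **(R2) Wide layers.** For $2\le j\le L-m+1$, the $d(d+3)/2$ first and second partial derivatives of $x\mapsto z_j$ are linearly independent. Moreover, the rows $q_a$ of $Dz_j$ give matrices $q_aq_a^\top$ that span $\mathbb S^d$.
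- **(R3) Thin cells.** The matrices $A_2,\dots,A_L$ are invertible, and only *$\varepsilon$-thin* cells $B$ are considered. This means that the nonzero vectors $A_1(x-x^*)$, $x\in B$, have pairwise angles at most $\varepsilon$.

The independence in (R2) says that $z_j$ is a *free map*, a notion from the theory of isometric embeddings (Nash, 1956; Gromov, 1986).

**Lemma 5.1.** Assume that $\sigma''$ is nonzero at every preactivation at $x^*$, and that one of (R1)–(R3) holds. There is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds for small $\varepsilon$. If the cell $B$ lies within distance $\varepsilon$ of $x^*$, then every feasible output $y$ of $\mathcal P_r$ on $B$ satisfies

$$
|y-\mathbb E_\mu f(x)|\le\omega(\varepsilon)\,\mathbb E_\mu|x-x^*|^2
$$

for some distribution $\mu$ on $B$.

The error is measured against the second moment of $\mu$ itself, which may be much smaller than $\varepsilon^2$. Near a nondegenerate maximizer, $\mathbb E_\mu f$ falls below $f(x^*)$ by a constant multiple of the same moment. This loss absorbs the error, so $y\le f(x^*)$ holds exactly. The proofs for this section are in Appendix E.

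### 5.1 Completeness via Adapted Partitions

Cutting $X$ into narrow cones at the optimizers enforces (R3), whatever the depth, width and input dimension.

**Theorem 5.2.** Let $r\ge3$. Almost every network has a partition that is exact for $\mathcal P_r$.

By Theorem 3.3, the value $3$ is optimal for $L\ge2$. By Theorem 4.4, bisection need not find such a partition.

### 5.2 Completeness via Refinement

Conditions (R1) and (R2) place no restriction on the shape of the cells. They hold at the optimizers of almost every network when $(m-1)w\ge w(w+1)/2$ and when $w\ge d(d+3)/2$, respectively. Together with §3 and §4, this gives the classification.

**Theorem 5.3.** The relaxation $\mathcal P_r$ is complete under refinement for almost every network if and only if $\lceil r/2\rceil\ge\min(L,m^*)$, with $m^*$ as in (1). Otherwise, it fails to be so on a nonempty open set of networks.

## 6 Discussion

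**Scope of the Results.** The results concern exact bounds. A property with a positive margin is eventually certified by any convergent relaxation, whereas one exact partition serves all margins. We do not bound the number of cells or the cost of computing the convex hulls. The classification assumes constant width and $\sigma'>0$, which excludes GELU and SiLU. The open sets of failures have positive probability under Gaussian weights, but we do not estimate it.

**Implications.** For ReLU networks, partitioning can replace cross-layer constraints entirely. For smooth networks it cannot, however many neurons of one layer are relaxed together. On the other hand, partitioning confines the dependence of the convex barrier on depth to a null set of parameters. For networks that are wide relative to their input dimension, the results single out overlapping pairs of hidden layers as the relaxation to combine with input splitting.

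## 7 Conclusion

We determined when finite partitioning makes optimal multi-neuron relaxations exact on almost all smooth networks of a given width and depth. One hidden layer per window is insufficient. Two suffice with adapted cuts. For arbitrary fine cuts, the exact requirement is $\min(L,m^*)$, and it is not monotone in the width.

## A Related Work

**Convex Barriers.** Salman et al. (2019) and Baader et al. (2024) establish limits of single-neuron relaxations. The closest work is Mao et al. (2026), from which we take $\mathcal P_r$, polytope partitioning, and the technique of building feasible points from averaged trajectories. Their counterexamples for smooth activations are constructed for a given input set, without partitioning. Their cross-layer theorem also requires a midpoint identity that excludes softplus.

**Branch-and-Bound.** Complete verifiers for ReLU networks terminate because the network becomes affine after finitely many splits (Bunel et al., 2020; Ferrari et al., 2022). Shi et al. (2024) develop practical branching for general nonlinearities. In global optimization, work on the cluster problem relates the number of boxes near an optimizer to the convergence order and prefactor of the bounds (Du and Kearfott, 1994; Wechsung et al., 2014; Kannan and Barton, 2017). We borrow from it the comparison of relaxation error with quadratic growth. Methods that enclose the Hessian of the entire objective can be exact on small boxes (Adjiman et al., 1998). They use information from all layers at once.

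**Moment Relaxations.** Nie (2014) derives generic finite convergence of Lasserre's hierarchy from optimality conditions. Nie et al. (2024) characterize tightness of sparse hierarchies, in which overlapping blocks share all moments up to a degree that may be increased. In $\mathcal P_r$, the network fixes the shared moments, and each neuron supplies only one nonlinear moment. This restriction produces the threshold (1).

## B Notation and Preliminaries

Derivatives without an argument are taken at $x^*$ or at its image in the relevant layer.

**Peaks.** A point $x^*$ is a *peak* of $f$ on $F$ if $x^*\in\operatorname{relint}F$, $F=F(\nabla f(x^*))$, and $\nabla^2f(x^*)$ is negative definite on $E$. The next two lemmas are versions of standard facts. The second uses the normal-bundle argument of Morse theory (Milnor, 1963, §6).

**Lemma B.1.** Let $x^*$ be a peak of $f$ on $F$.

1. For some $\kappa>0$, we have $f(x)\le f(x^*)-\kappa|x-x^*|^2$ for all $x\in X$ near $x^*$.
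2. For small $\beta>0$, consider the rescaled network $f_\beta(x)=f(x^*+\beta(x-x^*))$. Every network close to $f_\beta$ has a unique maximizer on $X$. It lies in $\operatorname{relint}F$ and tends to $x^*$ as the network tends to $f_\beta$.

*Proof.* Put $\gamma=\nabla f(x^*)$, and write $x-x^*=\xi+\xi'$ with $\xi\in E$ and $\xi'\perp E$. For small $\kappa_1>0$, the inequality $\gamma^\top(x-x^*)+\kappa_1|\xi'|\le0$ holds at the vertices of $X$. By convexity it holds on $X$. Thus, for some $\kappa_2>0$,

$$
f(x)-f(x^*)\le-\kappa_1|\xi'|-\kappa_2|\xi|^2+O(|\xi'|\,|x-x^*|)+o(|x-x^*|^2).
$$

This proves part 1 and shows that $x^*$ is the only maximizer of $f_\beta$.

By compactness, any maximizer $x'$ of a nearby network $\tilde f$ is near $x^*$. Its gradient is near $\beta\gamma$, so first-order optimality gives $x'\in F(\nabla\tilde f(x'))\subseteq F$. Uniqueness follows from strict concavity of $\tilde f|_F$ near $x^*$. ∎

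Call the hidden parameters *full-rank* if $A_2,\dots,A_L$ are invertible and $A_1$ has maximal rank on the direction space of every face. Almost all hidden parameters are full-rank.

**Lemma B.2.** Fix full-rank hidden parameters and, for each face $F$, a null subset $N_F$ of $\operatorname{aff}F$ (empty if $F$ is a vertex). For almost every $c$, every maximizer of $f$ on $X$ is a peak on some face $F$ and lies outside $N_F$.

*Proof.* A maximizer $x^*$ lies in $F=F(\nabla f(x^*))$ and is a critical point of $f$ on $\operatorname{aff}F$. There are finitely many faces, so we treat each separately. Let $h$ be the restriction of $h_L$ to $\operatorname{aff}F$.

If $\dim F\ge w$, then $Dh$ is surjective everywhere, and a critical point forces $c=0$. Otherwise, $Dh$ is injective everywhere. Then $M=\{(x,c):Dh(x)^\top c=0\}$ is a $C^1$ vector bundle over $\operatorname{aff}F$ of total dimension $w$.

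A $C^1$ map between manifolds of equal dimension sends null sets to null sets, and its critical values form a null set (Sard, 1942). Apply this to the projection $\pi(x,c)=c$. The part of $M$ over $N_F$ and over the relative boundary of $F$ is null. Also, $D\pi$ is singular exactly when the Hessian of $c^\top h$ at $x$ is singular.

Hence, for almost every $c$, the point $x^*$ lies in $\operatorname{relint}F\setminus N_F$ and has a nonsingular Hessian on $E$. At a maximizer, this Hessian is negative definite. ∎

The exceptional sets to which we apply Fubini's theorem below are projections of Borel sets, so they are Lebesgue measurable.

**Centered Layers.** Fix $t$ with $\sigma''(t)\ne0$. A layer is *centered* if its bias makes all its preactivations equal to $t$ at $x^*$. For a centered layer with $A_j=\tau Q$, as $\tau\to0$,

$$
Dh_j=\tau\sigma'(t)\,Q\,Dh_{j-1},\qquad D^2h_j=\tau\sigma'(t)\big(Q\,D^2h_{j-1}+O(\tau)\big).\tag{4}
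$$

**Quadratics on a Sphere.** A polynomial of degree at most two that vanishes on a sphere in $\mathbb R^n$, $n\ge1$, is a scalar multiple of the equation of that sphere. Indeed, for the unit sphere, comparing $y$ with $-y$ removes the linear part. The quadratic part is then constant on unit vectors.

## C Deferred Proofs in §3

### C.1 Proof of Lemma 3.1

Let $\mu$ put mass $1-s$ on $x^*$ and mass $s$ on $x'$. Assign to all variables up to $z_L$ their means under $\mu$. Compute $h_L$ and the output exactly from the assigned $z_L$.

By (F1), the images of $\mu$ witness all windows that end at or before $z_L$. Since $r\le2$, every other window starts at $h_{L-1}$ or later. From there on, the assignment is an exact trajectory. Taking these windows in order, the starting point of each lies in its set $S_i$, so the window is satisfied.

The output is $g\big((1-s)h_{L-1}(x^*)+sh_{L-1}(x')\big)$, which exceeds $f(x^*)$ for small $s>0$. ∎

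### C.2 Proof of Lemma 3.2

By perturbing eigenvalues and eigenvectors, choose $K=\sum_i\kappa_iq_iq_i^\top\in U$ with orthonormal $q_i$, all $\kappa_i\ne0$ and all $q_i^\top\lambda\ne0$. Take

$$
g(y)=\sum_{i=1}^wc_i\,\sigma\big(t+s_iq_i^\top(y-y^*)\big).
$$

It suffices to solve $c_is_i\sigma'(t)=\theta\,q_i^\top\lambda$ and $c_is_i^2\sigma''(t)=\kappa_i$. The quotient of these equations determines $s_i\ne0$, and either equation then determines $c_i$. ∎

### C.3 Proof of Theorem 3.3

Take an edge $F=F(\gamma)$ with unit direction $\xi$, and $x^*\in\operatorname{relint}F$. For $d=1$, take $F=X$ and $\gamma=0$. In all cases $\gamma\perp\xi$.

Put $s=\operatorname{sign}\sigma''(t)$ and $\lambda=s(1,1,0,\dots,0)^\top$. Use a centered first layer with rows $\xi,\ -\xi+s\gamma,\ 0,\dots,0$. Then

$$
A_1^\top\lambda=\gamma,\qquad A_1\xi\ne0,\qquad\lambda^\top D^2h_1[\xi,\xi]=2|\sigma''(t)|.
$$

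For $2\le j<L$, use centered layers $A_j=\tau_jI$, choosing each $\tau_j>0$ small in turn. By (4), $J=Dh_{L-1}$ is a positive multiple of $A_1$, and $\lambda^\top D^2h_{L-1}[\xi,\xi]>0$.

Take $g$ from Lemma 3.2, with $U$ the negative definite matrices, and let $f=g\circ h_{L-1}$. Then $\nabla f$ is a positive multiple of $\gamma$, and

$$
\xi^\top\nabla^2f\,\xi=(J\xi)^\top KJ\xi+O(\theta).
$$

For small $\theta$, the point $x^*$ is therefore a peak on $F$. Moreover, $\alpha:=\nabla g^\top D^2h_{L-1}[\xi,\xi]>0$.

Rescale as in Lemma B.1, which multiplies $\alpha$ by $\beta^2$. Every nearby network has its maximizer, again called $x^*$, in $\operatorname{relint}F$, and has $\alpha>0$ there. Since $\nabla f^\top\xi=0$ at this maximizer,

$$
\nabla g^\top\big(h_{L-1}(x^*+\varepsilon\xi)-h_{L-1}(x^*)\big)=\tfrac12\alpha\varepsilon^2+o(\varepsilon^2)>0
$$

for small $\varepsilon>0$. In any partition, some cell contains $x^*+\xi/n$ for infinitely many $n$. Being closed, it also contains $x^*$. Lemma 3.1 shows that its upper bound exceeds $\max f(X)$. ∎

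## D Deferred Proofs in §4

### D.1 Proof of Lemma 4.2

The assumption $2\le w<d(d+3)/2$ implies $d\ge2$. We use a centered first layer.

*Case $d<w$.* Take $F=X$, $\gamma=0$ and any interior point $x^*$. Fix a unit vector $e$, and consider the sphere $\{a:|a|^2=e^\top a\}$. By the fact on quadratics in Appendix B, the pairs $(a,aa^\top)$ from this sphere span a hyperplane of $\mathbb R^d\times\mathbb S^d$. Its dimension is $d(d+3)/2-1\ge w$.

Choose a basis $a_1,\dots,a_d$ of $\mathbb R^d$ on the sphere. Extend it to points $a_1,\dots,a_w$ of the sphere with linearly independent pairs, and take these as the rows of $A_1$. Then $A_1$ is injective, and $A_1^\top$ has a nonzero kernel vector $\lambda$.

Let $\eta$ satisfy the inequalities of Definition 4.1. The first gives $\sum_i\eta_ia_i=0$. The second makes $\sum_i\eta_ia_ia_i^\top$ semidefinite. Its trace is $e^\top\sum_i\eta_ia_i=0$, so this matrix vanishes. Independence of the pairs gives $\eta=0$.

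*Case $w\le d$.* Take an edge $F=F(\gamma)$ with unit direction $\xi$, and $x^*\in\operatorname{relint}F$. Choose $y$ with $x^*+y\in\operatorname{int}X$. Then $\gamma^\top\xi=0$ and $\gamma^\top y<0$.

Let $A\in\mathbb R^{w\times d}$ have rank $w$ and first two rows $\xi,\gamma$. The vectors $A\xi$ and $Ay$ are independent. Multiplying $A$ on the left by an invertible matrix, we obtain $A_1$ with

$$
A_1\xi=(1,2,0,\dots,0)^\top,\qquad A_1y=-\sigma''(t)(1,4,0,\dots,0)^\top.
$$

Its row space contains $\gamma\ne0$, which provides $\lambda$.

Suppose $\eta\ne0$ satisfies the first inequality of Definition 4.1. Since $A_1^\top\eta\ne0$ and $x^*+y$ is interior, we have $\eta^\top A_1y<0$. Hence $\eta^\top D^2h_1[\xi,\xi]=-\eta^\top A_1y>0$, and the second inequality fails. ∎

### D.2 Proof of Lemma 4.3

For small $\varepsilon$, let $\mu$ be uniform on $x^*\pm\varepsilon\xi\in B$. Then

$$
\bar y:=\mathbb E_\mu h_k=y^*+\tfrac12\varepsilon^2D^2h_k[\xi,\xi]+o(\varepsilon^2).
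$$

By (S2), the linear map $T:\mathbb S^w\to\mathbb R^n$ given by $T(Q)=(p_a^\top Qp_a)_a$ is onto. Choose positive definite $\Sigma_1,\dots,\Sigma_{n+1}$ near $\Sigma$, all with $\Gamma(\Sigma_i)>0$, such that $T(\Sigma)$ is interior to the simplex with vertices $T(\Sigma_i)$.

Let $\nu_i$ be uniform on the $2w$ points $\bar y\pm\varepsilon\sqrt w\,\Sigma_i^{1/2}e_l$, where $e_l$ are the coordinate vectors. It has mean $\bar y$ and covariance $\varepsilon^2\Sigma_i$. Write $\chi=(\chi_a)_a$. By (2) and (S3),

$$
\varepsilon^{-2}\mathbb E_{\nu_i}\chi\to T(\Sigma_i),\qquad\varepsilon^{-2}\mathbb E_\mu\chi\to T(\Sigma).
$$

Lying in the interior of a simplex is stable under perturbation. Thus, for small $\varepsilon$, some mixture $\nu$ of the $\nu_i$ satisfies $\mathbb E_\nu\chi=\mathbb E_\mu\chi$ exactly.

The distributions $\nu$ and $\mu$ give the same mean to $h_k$, hence to $z_{k+1}$. Equality of the means of $\chi$ then gives equality for $h_{k+1}$, hence for $z_{k+2}$. Continuing in this way, they give the same mean to every variable from $h_k$ through $z_L$.

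Assign to all variables up to $z_L$ their means under $\mu$. Assign to $h_L$ and the output their means under $\nu$. Windows that end at or before $z_L$ are witnessed by images of $\mu$.

The remaining windows have $i\in\{2L-r,\,2L+1-r\}$. Since $r\in\{2m-1,2m\}$, they start at $h_k$, $z_{k+1}$ or $h_{k+1}$. By (S1) and (3), for small $\varepsilon$ the images of $\nu$ at these variables are supported in $\operatorname{conv}h_k(B)$, $\operatorname{conv}z_{k+1}(B)$ and $\operatorname{conv}h_{k+1}(B)$, respectively. By (F1), they are valid witnesses. The assignment is therefore feasible.

Finally, Taylor expansion gives

$$
\mathbb E_{\nu_i}g=f(x^*)+\tfrac12\varepsilon^2\,\Gamma(\Sigma_i)+o(\varepsilon^2)\tag{5}
$$

for every $i$. Hence the feasible output $\mathbb E_\nu g$ exceeds $f(x^*)$. ∎

### D.3 Proof of Theorem 4.4

The assumptions give $w<d(d+3)/2$ and $n=(m-1)w<w(w+1)/2$.

Being enclosed is an open condition on $(Dh_j,D^2h_j)$, by compactness of the unit sphere of vectors $\eta$. It is invariant under multiplying both derivatives by the same invertible matrix. By (4), it therefore passes from $h_{j-1}$ to a centered layer with $A_j=\tau Q$, whenever $Q$ is invertible and $\tau>0$ is small.

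*The first $k$ hidden layers.* Start with Lemma 4.2, and append centered layers $A_j=\tau_jI$ for $2\le j\le k$, with small $\tau_j>0$. Then $h_k$ is enclosed and $J$ is a positive multiple of $A_1$. Fix $\xi\in E\setminus\{0\}$.

*The shared layers.* Put $\Sigma_0=\frac12|J\xi|^2I$. Every vector

$$
p=J\xi/|J\xi|+e,\qquad e\perp J\xi,\quad|e|=1,\tag{6}
$$

satisfies $p^\top\Sigma_0p=(p^\top J\xi)^2$. By the fact on quadratics, applied to $e$, the matrices $pp^\top$ span a hyperplane of $\mathbb S^w$. We can thus choose $n$ such vectors with independent matrices $pp^\top$.

Perturb these vectors so that they form the rows of invertible $w\times w$ matrices $P_1,\dots,P_{m-1}$. Independence persists. The equations $p^\top\Sigma p=(p^\top J\xi)^2$ have full row rank, so they retain a solution $\Sigma$ near $\Sigma_0$. This solution is positive definite.

Use centered layers $A_{k+1}=\tau P_1$ and $A_{k+i}=P_iP_{i-1}^{-1}$ for $2\le i\le m-1$. The gradients $p_a$ are positive multiples of the chosen vectors. For small $\tau$, conditions (S1) and (S2) hold, as do the equations in (S3).

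*The last hidden layer.* Let $U$ be the open set of $K\in\mathbb S^w$ that are negative definite on $JE$ and satisfy $\langle K,\Sigma\rangle>0$. Since $\gamma\perp E$, we have $\lambda\perp JE$. Hence $s\lambda\lambda^\top-I\in U$ for large $s$.

Let $R$ be the invertible Jacobian of $h_{L-1}$ with respect to $h_k$. Apply Lemma 3.2 at $h_{L-1}(x^*)$, with the vector $R^{-\top}\lambda$ and the set $R^{-\top}UR^{-1}$. As a function of $h_k$, the resulting $g$ satisfies $\nabla g=\theta\lambda$ and $\nabla^2g=K+O(\theta)$, for a fixed $K\in U$. Therefore $\nabla f$ is a positive multiple of $\gamma$, and

$$
\nabla^2f=J^\top KJ+O(\theta),\qquad\Gamma(\Sigma)=\langle K,\Sigma\rangle+O(\theta).
$$

For small $\theta$, the point $x^*$ is a peak on $F$ and (S3) holds.

*Openness.* Rescale as in Lemma B.1, and replace $\xi$ by $\xi/\beta$. This preserves (S1)–(S3). These conditions also survive small changes of the parameters and of $x^*$ within $\operatorname{relint}F$. For (S1), the cone generated by $X-x^*$ does not change. For (S3), the equations have full row rank.

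Lemmas B.1 and 4.3 now give the open set $O$. A grid whose hyperplanes avoid the maximizer has a cell surrounding it, and such grids can be arbitrarily fine. This proves part 1.

For part 2, no given hyperplane contains $F$. Their union therefore meets $\operatorname{aff}F$ in a null set $N_F$. By Lemma B.2 and Fubini's theorem, the maximizer avoids $N_F$ for almost every $f\in O$. Any cell containing it then surrounds it, and part 1 applies. ∎

### D.4 Proof of Proposition 4.5

For $m=1$, use Theorem 3.3. For $m\ge2$, it suffices to treat $w=2$, since additional neurons with zero incoming and outgoing weights do not change the bounds.

Repeat the construction in D.3 with $\Sigma=\Sigma_0$ and $P_1=\dots=P_{m-1}$. As rows, take the two vectors in (6), which are orthogonal. After rescaling, $x^*$ is the maximizer and (S1) and (S3) hold. Since $A_{k+i}=I$ for $2\le i\le m-1$, each shared neuron depends on only one coordinate of $z_{k+1}$.

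In D.2, replace $\nu$ by the distribution of $h_k$ under which the two coordinates of $z_{k+1}$ are independent and have the same marginals as under $\mu$. All means from $h_k$ through $z_L$ then agree exactly. The support of $\nu$ is within $O(\varepsilon)$ of $y^*$, and its covariance is $\varepsilon^2\Sigma_0+o(\varepsilon^2)$. The feasibility argument and (5) apply unchanged. Every cell surrounding $x^*$ thus has an upper bound above $\max f(X)$. ∎

## E Deferred Proofs in §5

### E.1 Proof of Lemma 5.1

Put $k=L-m$. For $1\le j\le k+1$, window $2j-1$ exists, starts on $Z_j:=S_{2j-1}$, and contains $z_l$ and $h_l$ for $j\le l\le j+m-1$.

Consider an assignment satisfying windows $0,\dots,2j-1$. Let $\mu_1,\dots,\mu_j$ be any witnesses of windows $1,3,\dots,2j-1$. Since $Z_1=z_1(B)$, the distribution $\mu_1$ is the image of a distribution $\mu$ on $B$. Put $V=\mathbb E_\mu|x-x^*|^2$.

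We prove by induction on $j$ that, for every fixed $C^2$ function $\varphi$,

$$
\mathbb E_{\mu_j}\varphi(z)=\mathbb E_\mu\varphi(z_j(x))+o(V).\tag{7}
$$

Here $o(V)$ denotes a quantity bounded by $V$ times a function of $\varepsilon$ that tends to zero. All estimates are uniform over cells, assignments, witnesses and the choice of $\mu$. The case $j=1$ is immediate.

*Reduction to second moments.* Let $j\ge2$, and translate so that $z_j(x^*)=0$. By (F2), $|z|=O(\varepsilon)$ on $Z_j$.

Windows $2j-3$ and $2j-1$ share $z_l$ and $h_l$ for $j\le l\le j+m-2$. Their witnesses therefore give the same means to $z_j$ and to $\chi_a$ for every neuron $a$ in these layers. By the induction hypothesis, (7) holds for affine $\varphi$ and for these $\chi_a$.

By (2), the sum of $\chi_a$ over hidden layer $j$ is $(1+o(1))|z|^2$. Hence $\mathbb E_{\mu_j}|z|^2=O(V)$. Define

$$
\Delta=\mathbb E_{\mu_j}zz^\top-\mathbb E_\mu z_j(x)z_j(x)^\top.
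$$

Applying (2) again gives

$$
p_a^\top\Delta p_a=o(V)\quad\text{for every neuron $a$ in hidden layers }j,\dots,j+m-2.\tag{8}
$$

In particular, the diagonal entries of $\Delta$ are $o(V)$. It suffices to show $\Delta=o(V)$, because second-order Taylor expansion then gives (7) for every $\varphi$.

*Under (R1).* The matrices $p_ap_a^\top$ span $\mathbb S^w$, so (8) gives the claim.

*Under (R2).* Let $J=Dz_j$, and let $\Pi$ be the orthogonal projection onto $(\operatorname{range}J)^\perp$. Independence of the first and second derivatives provides $\eta$ such that $\eta^\top z_j$ has gradient $0$ and Hessian $2I$ at $x^*$. Thus

$$
\eta^\top z_j(x)=(1+o(1))|x-x^*|^2,\qquad|\Pi z_j(x)|=O(|x-x^*|^2).
$$

We transfer these estimates to the relaxed set $Z_j$. Every $z\in Z_j$ comes from an assignment satisfying windows $0,\dots,2j-2$. That assignment has its own witnesses, input distribution $\mu'$ and second moment $V'$. The induction hypothesis, applied to the map $z_{j-1}\mapsto z_j$, gives

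$$
z=\mathbb E_{\mu'}z_j(x)+o(V').
$$

Hence $\eta^\top z=(1+o(1))V'$ and $|\Pi z|=O(V')$. For a constant $C$ and all small $\varepsilon$, it follows that

$$
|\Pi z|\le C\,\eta^\top z\qquad\text{for all }z\in Z_j.
$$

Both distributions in the definition of $\Delta$ are supported on $Z_j$, and both give $\eta^\top z$ a mean of order $O(V)$. Under both, therefore, $\mathbb E\big[|\Pi z|\,|z|\big]=O(\varepsilon V)$. Thus $\Pi\Delta=o(V)$, and

$$
\Delta=(I-\Pi)\Delta(I-\Pi)+o(V)=JQJ^\top+o(V)
$$

for some $Q\in\mathbb S^d$. The diagonal entries give $q_a^\top Qq_a=o(V)$ for all rows $q_a$ of $J$. Since the $q_aq_a^\top$ span $\mathbb S^d$, we obtain $Q=o(V)$, as required.

*Under (R3).* Translate every layer so that its value at $x^*$ is zero. Call a set *aligned* if there is a unit vector $e$ with $z=|z|(e+o(1))$ throughout the set. The set $Z_1$ is aligned because $B$ is $\varepsilon$-thin.

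Convex hulls preserve alignment, since a convex combination $\sum_i\alpha_iz^i$ equals $\big(\sum_i\alpha_i|z^i|\big)(e+o(1))$. Each later layer has an invertible derivative, so it preserves alignment of sets of radius $O(\varepsilon)$, with a new vector $e$. By (F2), $Z_j$ is aligned. Hence

$$
\Delta=(\operatorname{tr}\Delta)\,ee^\top+o(V),
$$

and $\operatorname{tr}\Delta=o(V)$ by (8).

This completes the induction. Window $2k+1$ contains $h_L$, and the last window forces the output to equal $c^\top h_L+b$. Applying (7) with $j=k+1$ and $\varphi$ the remaining network proves the lemma. ∎

### E.2 Proof of Theorem 5.2

The case $m\ge L$ was settled in §2.2, so let $2\le m<L$.

Fix $x$ and the weights. The map from biases to preactivations at $x$ is a triangular diffeomorphism with Jacobian determinant one. For almost all hidden parameters, $\sigma''$ is therefore nonzero at every preactivation at $x$. By Fubini's theorem, for almost all hidden parameters, the inputs where this fails form a null subset of each $\operatorname{aff}F$.

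By Lemma B.2, almost every network is thus full-rank and has only maximizers that are peaks with $\sigma''\ne0$ at every preactivation. By Lemma B.1 these maximizers are isolated, so there are finitely many.

Let $x^*$ be one of them, and let $B$ be an $\varepsilon$-thin cell within distance $\varepsilon$ of it. Lemmas 5.1 and B.1 bound every feasible output on $B$ by

$$
y\le f(x^*)-(\kappa-\omega(\varepsilon))\,\mathbb E_\mu|x-x^*|^2\le\max f(X),\tag{9}
$$

provided that $\varepsilon$ is small. Fix one such $\varepsilon$ for all maximizers.

There is $\kappa_0>0$ with $f\le\max f(X)-\kappa_0$ at all points of $X$ at distance at least $\varepsilon/2$ from every maximizer. Choose $\delta\le\varepsilon/2$ with $C\delta\le\kappa_0$, where $C$ is from (F2). A cell of diameter at most $\delta$ then either lies within distance $\varepsilon$ of a maximizer, or has upper bound at most $\max f(X)$ by (F2).

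Cover $\mathbb R^w$ by finitely many polyhedral cones of angular diameter at most $\varepsilon$. Pull this cover back by $x\mapsto A_1(x-x^*)$ for each maximizer $x^*$. Intersect these covers with each other, with $X$, and with a grid whose cells have diameter at most $\delta$. Every resulting cell has upper bound at most $\max f(X)$, and so does every polytope contained in such a cell.

Apply the same construction to $-f$, using $\ell(f,\mathcal P_r,B)=-u(-f,\mathcal P_r,B)$, and take the common refinement. By soundness, this partition is exact. ∎

### E.3 Proof of Theorem 5.3

If $m<\min(L,m^*)$, apply Theorem 3.3 or Theorem 4.4. If $m\ge L$, apply §2.2. It remains to treat $m^*\le m<L$.

We claim that at each fixed $x$, almost all hidden parameters satisfy (R1) or (R2). As in E.2, use the weights and the preactivations at $x$ as coordinates. Fix preactivations at which $\sigma''\ne0$. All derivatives in (R1) and (R2) are then polynomials in the weights. It therefore suffices to satisfy the rank conditions for one choice of weights, separately for each $j$.

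*If $m\ge\lfloor w/2\rfloor+2$.* Hidden layer $j$ contributes the $w$ diagonal matrices $e_le_l^\top$. Rank-one matrices span $\mathbb S^w$, so $w(w-1)/2$ further vectors complete a spanning set. There are $(m-2)w\ge w(w-1)/2$ further neurons.

After padding and a small perturbation, the chosen vectors form the rows of $m-2$ invertible matrices. Any such matrices occur as the Jacobians of $z_{j+1},\dots,z_{j+m-2}$ with respect to $z_j$, because $\sigma'>0$. This gives (R1).

*If $w\ge d(d+3)/2$.* Let $\zeta_1,\dots,\zeta_w$ be the preactivations of hidden layer $j-1$. For each $a$, the pairs

$$
\big(\sigma'(\zeta_a)q,\ \sigma''(\zeta_a)qq^\top\big),\qquad q\in\mathbb R^d,
$$

span $\mathbb R^d\times\mathbb S^d$, as one sees by comparing $q$ with $-q$. We can therefore choose $q_1,\dots,q_w$ one at a time so that the $w$ resulting pairs span this space. In particular, the $q_aq_a^\top$ span $\mathbb S^d$.

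Choose the earlier weights so that $Dh_{j-2}$ is injective, where $Dh_0=I$. Choose $A$ so that $A\,Dh_{j-2}$ has rows $q_a$, and set $A_{j-1}=sA$ and $A_j=I$. Coordinate $a$ of $z_j$ then has gradient and Hessian

$$
s\,\sigma'(\zeta_a)q_a\qquad\text{and}\qquad s^2\sigma''(\zeta_a)q_aq_a^\top+O(s).
$$

Divide the gradients by $s$ and the Hessians by $s^2$. For large $s$, these $w$ pairs still span $\mathbb R^d\times\mathbb S^d$. Since row rank equals column rank, the first and second partial derivatives of $z_j$ are independent. The rows of $Dz_j$ are nonzero multiples of the $q_a$. This gives (R2) and proves the claim.

By Fubini's theorem, for almost all hidden parameters, the inputs at which these hypotheses of Lemma 5.1 fail form a null subset of each $\operatorname{aff}F$. By Lemma B.2, for almost every network, all maximizers are peaks outside these subsets.

Inequality (9) now holds for every cell sufficiently close to a maximizer, with no condition on its shape. With $\delta$ chosen as in E.2, every cell of diameter at most $\delta$ has upper bound at most $\max f(X)$. The same argument applies to $-f$. By soundness, every sufficiently fine partition is exact. ∎
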